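# THE PRICE OF UNKNOWN COEFFICIENTS IN SEARCH FOR SIGNIFICANT VARIABLES OF A LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A linear model has $t$ two-level variables, of which $s$ are significant. The coefficients are unknown, and so is the law of the IID errors, which take a bounded number of values. For fixed $s$ this ignorance is known to cost nothing: under the fair random design, about $\log t/\mathcal C$ experiments suffice, where $\mathcal C$ is the rate of the maximum likelihood test. We ask what it costs when $s$ grows. We prove that minimizing the empirical entropy of the residuals finds the significant variables from
$$(1+o(1))\Big(s+\frac{\log^+(t/s^{3/2})}{\mathcal C}\Big)$$
experiments as $t\to\infty$, uniformly in $s$, the coefficients and the error law. The bound is sharp in the minimax sense. If $s\to\infty$ and $\frac{\log s}{2s}\le C\le(1-\varepsilon)\log 2$, then no static design and test with vanishing error probability can improve it over the noiseless models with $\mathcal C\ge C$. In particular, for arbitrary nonzero real coefficients and $s\to\infty$, the minimax number of static experiments is asymptotic to $\max\{s,\,2s\log(t/s)/\log s\}$. In contrast, the tests that maximize empirical Shannon information can need a number of experiments exponential in $s$.

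## INTRODUCTION. FORMULATION OF MAIN RESULTS.

An experimenter who does not know which variables are significant will hardly know their coefficients. For a fixed number of significant variables this turns out to be harmless, since there are tests which ignore the coefficients and are asymptotically as good as the best test using them. We study how this conclusion changes when the number of significant variables is large.

Consider the model
$$z_i=\sum_{\lambda\in A}b_\lambda x_i(\lambda)+\xi_i,\qquad i=1,\dots,N, \tag{1}$$
where $x_i(\lambda)=\pm1$, $A\subset[t]$, $1\le |A|=s<t$, and the $b_\lambda$ are nonzero real numbers. The errors $\xi_i$ are IID, independent of the design, and take at most $K$ values. These values and their probabilities are arbitrary.

A *static strategy* consists of an $N\times t$ matrix $\mathbf X=\|x_i(\lambda)\|$, chosen in advance and possibly at random, and a test which names a set of $s$ variables. Its mean error probability (MEP) is computed for given values of the coefficients, placed at $s$ distinct positions uniformly at random. The *fair random design* has independent entries, equal to $\pm1$ with probability $\frac12$. Logarithms are natural.

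Let $X(\lambda)$ be independent fair signs. For nonempty $V\subset A$ put
$$Y_V=\sum_{\lambda\in V}b_\lambda X(\lambda)+\xi,\qquad I(V)=H(Y_V)-H(\xi),\qquad \mathcal C=\min_V\frac{I(V)}{|V|}. \tag{2}$$
Thus $I(V)$ is the conditional Shannon information between the output and the variables of $V$, given the other significant variables. We call $\mathcal C$ the *rate of the model*. It never exceeds $\log2$.

For fixed $s$ and $t\to\infty$, the maximum likelihood test needs about $\log t/\mathcal C$ rows of the fair random design (Malyutov and Mateev (1980)). Malyutov and Sadaka (1998) obtained the same rate without knowledge of the coefficients or of the error law. Their test $T_s$ selects the $s$ columns which jointly have the largest empirical Shannon information (ESI) with the output. They also studied the cheaper test $T_1$, which ranks single columns by ESI.

For growing $s$, two special noiseless models are classical. Meshalkin (1970) showed that about $s+\log_2t$ experiments suffice for incommensurable coefficients. For equal coefficients (the search for false coins) and $t=s^a$, $a>1$, the threshold is $2s\log(t/s)/\log s$; see Feige and Lellouche (2020) for proofs and history.

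For arbitrary real coefficients without noise, Bshouty and Mazzawi (2011) obtained the order $s+s\log(t/s)/\log s$, with an unspecified constant. Ferber, Sah, Sawhney and Zhu (2023) determined when every $2s$ columns of the fair random design are linearly independent, which identifies all coefficient vectors simultaneously. For $t=s^a$ their threshold is $\max\{2s,\,4s\log(t/s)/\log s\}$.

In the presence of noise, Jin, Kim and Rao (2011) treated unknown coefficients with Gaussian design and errors. Aksoylar, Atia and Saligrama (2017) and Scarlett and Cevher (2017) gave general information bounds for a known observation model with a prior on the coefficients. These works do not give the sharp sample size for model (1) with unknown parameters and growing $s$.

Our test uses the additivity of (1), which ESI ignores. For $r\in\mathbb R^N$ let $\hat H(r)$ be the entropy of the empirical distribution of $r_1,\dots,r_N$. Let $\mathbf X_F$ be the submatrix with columns in $F$. Define
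$$T_*=\arg\min_{|F|=s}\ \min_{\theta\in\mathbb R^F}\hat H(z-\mathbf X_F\theta). \tag{3}$$
For $T_*$, as for $T_s$ and $T_1$, ties count as errors. The test uses $s$ but not $K$, and has no tuning parameters. Put
$$N^*(s,t,C)=s+\frac{\log^+(t/s^{3/2})}{C}. \tag{4}$$

**Theorem 1.** *For every $\varepsilon>0$ and $K$ there are $c>0$ and $N_0$ such that the following holds for all $1\le s<t$, all models (1) with at most $K$ error values, and the fair random design with $N\ge N_0$ rows.*

*i. If $N\ge(1+\varepsilon)N^*(s,t,\mathcal C)$, then $T_*$ errs with probability at most $e^{-cN}$.*

*ii. Suppose that the coefficients are known, listed in increasing order of their unknown indices, and that this list is substituted for $\theta$ in (3). Then the same bound holds if $N\ge s$ and $N\ge(1+\varepsilon)\log(t/s)/\mathcal C$.*

**Theorem 2.** *For every $0<\varepsilon<1$ there are $\gamma>0$ and $s_0$ with the following property. Let $t>s\ge s_0$ and*
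$$\frac{\log s}{2s}\le C\le(1-\varepsilon)\log2. \tag{5}$$
*If a static strategy has MEP at most $\gamma$ for every noiseless model with $\mathcal C\ge C$, then $N\ge(1-\varepsilon)N^*(s,t,C)$.*

Thus one design and one test are asymptotically minimax for all the classes (5) at once. For fixed $s$, Theorem 1 recovers the rate $\mathcal C$.

To read off the price of ignorance, let $s\to\infty$ with $\log s=o(\log t)$, and let $C$ satisfy (5) and $Cs\le\log t$. With known coefficients, about $\log t/C$ experiments suffice. With unknown coefficients, about $s+\log t/C$ are necessary and sufficient in the worst case. So each unknown coefficient adds one experiment to the classical bound, and the unknown error law adds nothing to first order. When $s$ is a power of $t$, the factor $s^{3/2}$ in (4) also affects the leading term.

**Corollary.** *Fix $K$, and let $s\to\infty$ with any $t>s$. The number of static experiments necessary and sufficient for MEP tending to zero, uniformly over all models (1) with at most $K$ error values, is*
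$$(1+o(1))\max\Big\{s,\ \frac{2s\log(t/s)}{\log s}\Big\}.$$
*It is attained by $T_*$ with the fair random design.*

For $t=s^a$ with $a\ge3/2$, coins of arbitrary unknown weights on a noisy scale therefore need no more weighings than identical false coins on an exact one. For $t\le s^{3/2}$, one experiment per significant variable is asymptotically enough. For $t=s^a$ the value is half the threshold of Ferber, Sah, Sawhney and Zhu, whose requirement of simultaneous identification is stronger than ours.

The last theorem shows that a new test was needed.

**Theorem 3.** *Use the fair random design.*

*i. Let $k=\lfloor t/s\rfloor-1\ge1$, $N\le2^{s-1}$ and $N^2\le2^{s-1}\log k$. For every model (1), $T_s$ errs with probability at least $1-e^{-\sqrt k}$.*

*ii. For a noiseless model with $2^s$ distinct output values, $T_1$ is correct with probability at most $N^22^{-s-1}+\binom ts^{-1}$.*

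We shall see that $N^*(s,t,\mathcal C)=O(s\log t)$ for fixed $K$. Hence, for $(1+\varepsilon)\log_2\log t\le s\le\sqrt t$ and $t\to\infty$, the test $T_s$ fails with any constant multiple of $N^*$ experiments.

**Remark.** Theorem 2 concerns the worst model of a class, static strategies and small MEP. Individual models may be easier. The test $T_*$ is an exhaustive search, and we make no claim of computational efficiency.

**Outline of the method.** Minimum entropy decisions are standard in universal coding (Csiszár and Körner (1981)) and have been used in regression (Wolsztynski, Thierry and Pronzato (2005)). Here the method of types is insufficient, because $\theta$ ranges over a continuum and most output values may never be observed. We use instead tools from the study of random sign matrices. These are the counting of points in a subspace (Odlyzko (1988)), the exposure of rows after a basis (going back to Komlós (1967)), and the separation of structured from unstructured vectors (Tao and Vu (2009)). Ferber, Sah, Sawhney and Zhu use a related separation. Our task is to make these arguments yield the Shannon information (2) of the given model, rather than a worst-case concentration probability.

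## NOTATIONS

| | |
|---|---|
| ESI | empirical Shannon information |
| IID | independent identically distributed |
| MEP | mean error probability |
| $[t]$ | the set $\{1,\dots,t\}$ |
| $\log^+x$ | $\max(0,\log x)$ |
| $I(X\wedge Y)$ | Shannon information |
| $v$ | the cardinality of $V$ |
| $S_V$ | $\sum_{\lambda\in V}b_\lambda X(\lambda)$ |
| $p_V,\ H_V$ | the distribution and the entropy of $Y_V=S_V+\xi$ |
| $L_V$ | $-\log p_V(Y_V)$ |
| $\rho(\theta)$ | $\max_yP(\sum_\lambda\theta_\lambda X(\lambda)=y)$ |
| $\kappa$ | $1/(2K^2)$ |

## 1. PRELIMINARIES

**Concentration of sums of signs.** We use two published theorems.

**Theorem 1.1** (Erdős (1945)). *If at least $n\ge1$ of the numbers $|\theta_\lambda|$ are at least $a>0$, then $\sum\theta_\lambda X(\lambda)$ falls in any given interval of length $a$ with probability at most $n^{-1/2}$. In particular, $\rho(\theta)\le n^{-1/2}$ if $\theta$ has at least $n$ nonzero entries.*

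**Theorem 1.2** (Nguyen and Vu (2011), Theorems 2.1 and 2.4). *For $D>0$ and $0<\delta<1$ there are $r_0,c_0$ such that the following holds for large $n$. If $\theta\in\mathbb R^n$ and $\rho(\theta)\ge n^{-D}$, then all but at most $\delta n$ entries of $\theta$ lie in a progression*
$$\{k_1g_1+\dots+k_rg_r:\ k_i\in\mathbb Z,\ |k_i|\le M_i\}$$
*with real generators $g_i$, integer sides $M_i$, rank $r\le r_0$, and $\prod_i(2M_i+1)\le c_0\,\rho(\theta)^{-1}n^{-r/2}$.*

**Entropy of partial outputs.** We often use that $H(U)\le H(U+U')\le H(U)+H(U')$ for independent $U,U'$.

**Lemma 1.3.** *For nonempty $V$ we have $H_V\ge\frac12\log v$ and $I(V)\ge\kappa$.*

**Proof.** The first bound follows from Theorem 1.1. For the second it suffices to take $v=1$, with coefficient $b>0$. If $a$ is the heaviest atom of $\xi$, then
$$P(\xi-b\le a-b)-P(\xi+b\le a-b)\ge1/K.$$
So the laws of $\xi\pm b$ are each at total variation distance at least $1/(2K)$ from their average. Pinsker's inequality gives $I(V)\ge2(2K)^{-2}=\kappa$. ∎

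**Lemma 1.4.** $\operatorname{Var}L_V\le4H_V+2K$.

**Proof.** For a function $f$ of independent arguments, the Efron–Stein inequality gives $\operatorname{Var}f\le\sum_jE(f-f_j)^2$, where $f_j$ is any function not depending on the $j$-th argument (Boucheron, Lugosi and Massart (2013), Theorem 3.1).

For the argument $X(\lambda)$ compare $L_V$ with $L_{V\setminus\lambda}$, where $Y_\emptyset=\xi$. The difference is
$$u_\lambda=\log\big(2P(X(\lambda)\mid Y_V)\big)\le\log2,$$
and it satisfies $Eu_\lambda=I(X(\lambda)\wedge Y_V)$ and $Ee^{-u_\lambda}\le1$. Since $u^2\le4(e^{-u}-1+u)$ for $u\le\log2$, we get $Eu_\lambda^2\le4I(X(\lambda)\wedge Y_V)$. The signs are independent, so these informations sum to at most $I((X(\lambda))_{\lambda\in V}\wedge Y_V)\le H_V$.

For the argument $\xi$ compare $L_V$ with minus the logarithm of the probability of the observed value of $S_V$. The difference is $\log P(\xi\mid Y_V)-\log P(\xi)$. Both terms are nonpositive, so its square is at most the sum of their squares. Each square has mean at most $K$, because $p\log^2p\le1$ on $[0,1]$. ∎

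**Partitions.** For a partition $\pi$ of $[N]$, let $H(\pi)$ be the entropy of the relative sizes of its blocks. Let $W_\pi\subset\mathbb R^N$ be the space of vectors constant on each block.

**Lemma 1.5.** *Let $N\ge4$. There are at most $\exp\{Nh+3\sqrt N\}$ partitions with $H(\pi)\le h$, and each has $\dim W_\pi\le1+Nh/\log N$.*

**Proof.** The integer $N$ has at most $e^{3\sqrt N}$ partitions. Given the block sizes, the number of set partitions is at most the multinomial coefficient, which is at most $e^{NH(\pi)}$. A block of size $n\le N/2$ contributes $n\log(N/n)\ge\log N$ to $NH(\pi)$, and at most one block is larger. ∎

**Random linear systems.** In the next two lemmas $\mathbf X_F$ is a fair random matrix, and $y$ is independent of it, with IID entries of a discrete law $p$. The subspace $W\subset\mathbb R^N$ has dimension at most $m$. The set $\Theta\subset\mathbb R^F$ lies in an affine subspace $U$ of dimension at most $d$. Let $\mathcal E$ be the event that $y-\mathbf X_F\theta\in W$ for some $\theta\in\Theta$.

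**Lemma 1.6.** *Let $\mathcal T$ be a set of vectors $y$ such that $\prod_{i\notin J}p(y_i)\le q$ whenever $|J|\le d+m$. Then $P(\mathcal E,\ y\in\mathcal T)\le q$.*

**Proof.** Given $\mathbf X_F$, the event confines $y$ to an affine subspace of dimension at most $d+m$. Its points are determined by their coordinates in some set $J$ with $|J|\le d+m$. Sum $\prod_{i\in J}p(y_i)\prod_{i\notin J}p(y_i)$ over those of its points which lie in $\mathcal T$. The second factor is at most $q$, and the first factors sum to at most 1. ∎

**Lemma 1.7.** *If $\rho(\theta)\le\rho\le1$ on $\Theta$, then $P(\mathcal E)\le2^N\rho^{N-d-m}$.*

**Proof.** Fix $y$, and regard $\mathbf X_F\theta+w=y$ as $N$ equations in $(\theta,w)\in U\times W$. If they are consistent, then some set $J$ of at most $d+m$ of them implies the others.

For each $J$, looking only at the rows in $J$, select one solution of those equations with $\theta\in\Theta$, if there is one. On $\mathcal E$, for some $J$ with $|J|\le d+m$, the selected solution satisfies all the remaining equations. For a fixed $J$ this has conditional probability at most $\rho^{N-|J|}$. There are at most $2^N$ sets $J$. ∎

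## 2. SEARCH BY MINIMAL RESIDUAL ENTROPY

We first explain informally where (4) comes from, taking no noise and a wrong set $F$ disjoint from $A$. The output has entropy $H\ge\mathcal Cs$ per experiment. Fitting $s$ coefficients explains $s$ outputs for free, and the rest agree with probability about $e^{-(N-s)H}$, as in Lemma 1.6. This estimate can be improved by a factor $s^{-s/2}$, because coefficients taking $e^H/\sqrt s$ values already give a sum of entropy about $H$. There are roughly $(t/s)^s$ sets $F$, so we need $(N-s)H>s\log(t/s^{3/2})$.

**Proof of Theorem 1**

We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/40$. The hypothesis of part i gives $s\le(1-20\delta)N$ and
$$v\log(t/s^{3/2})\le\big((1-20\delta)N-s\big)I(V)\quad\text{for all nonempty }V\subset A. \tag{6}$$
All constants and $o(N)$ terms below depend only on $\delta$ and $K$, and $N$ is large.

Choose $H_0$ so that $\delta H_0\ge\log K+5$ and
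$$\Big(\frac{4H+2K}{\delta^2H^2}\Big)^\delta\le\frac18\quad\text{for all }H\ge H_0.$$
Call $V$ *large* if $H_V\ge H_0$, and *small* otherwise. By Lemma 1.3 a small set has $v\le e^{2H_0}$, so the number of small sets is at most polynomial in $N$.

*Step 1. Typical outputs.* Let $y_V\in\mathbb R^N$ have entries $\sum_{\lambda\in V}b_\lambda x_i(\lambda)+\xi_i$. Let $L_{V,i}\ge0$ be the value of $L_V$ in row $i$.

For large $V$, call $y_V$ typical if
$$\sum_{i\notin J}L_{V,i}\ge(N-|J|-2\delta N)H_V\quad\text{for all }J\subset[N]. \tag{7}$$
This holds if at most $\delta N$ rows have $L_{V,i}<(1-\delta)H_V$. By Lemma 1.4, Chebyshev's inequality and the choice of $H_0$, it fails with probability at most $2^N8^{-N}$. There are at most $2^N$ sets $V$, so the total probability of failure is at most $2^{-N}$.

For small $V$, Lemma 1.4 bounds $EL_V^2$ by a constant. Hence there is a constant $B$ with $E\min(L_V,B)\ge H_V-\delta\kappa$. By Hoeffding's inequality, $\sum_i\min(L_{V,i},B)\ge N(H_V-2\delta\kappa)$ except with exponentially small probability. In that case
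$$\sum_{i\notin J}L_{V,i}\ge N(H_V-3\delta\kappa)\quad\text{whenever }|J|\le\delta\kappa N/B. \tag{8}$$
For small $V$ we take (8) as the definition of typicality.

Finally, put $h=H(\xi)+\delta\kappa$. Entropy is uniformly continuous on the distributions on $K$ points, so Hoeffding's inequality gives $\hat H(\xi_1,\dots,\xi_N)\le h$ except with exponentially small probability. We may therefore assume this inequality and the typicality of every $y_V$.

*Step 2. Reduction to linear systems.* The inner minimum in (3) at $F=A$ is now at most $h$. If $T_*$ errs, then some $F\ne A$ has a residual whose level sets form a partition $\pi$ with $H(\pi)\le h$. Put $V=A\setminus F$. After absorbing the true coefficients on $A\cap F$ into $\theta$, we obtain
$$y_V-\mathbf X_F\theta\in W_\pi\quad\text{for some }\theta\in\mathbb R^F. \tag{9}$$
Here $y_V$ is independent of $\mathbf X_F$. By Lemma 1.5, $\dim W_\pi\le m=o(N)$; in particular $m\le\delta N$ and $N-s-m\ge\delta N$.

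Fix $F$ and $\pi$. Let $Q(\Theta)$ be the probability that $y_V$ is typical and (9) has a solution in $\Theta$.

*Step 3. Small $V$.* The vectors with at most $\sqrt N$ nonzero entries are covered by $e^{o(N)}$ coordinate subspaces of dimension at most $\sqrt N$. By Lemma 1.6 and (8), they contribute at most $\exp\{-N(H_V-3\delta\kappa)+o(N)\}$ to $Q(\mathbb R^F)$.

All other vectors have $\rho(\theta)\le N^{-1/4}$. By Lemma 1.7 they contribute at most $2^NN^{-\delta N/4}\le e^{-NH_0}\le e^{-NH_V}$.

Since $v$ is bounded, at most $t^v=(t/s^{3/2})^ve^{o(N)}$ sets $F$ correspond to $V$. Sum over these sets and over $\pi$, using (6) and Lemmas 1.3 and 1.5. The result is at most
$$\exp\{(1-20\delta)NI(V)+Nh-N(H_V-3\delta\kappa)+o(N)\}\le\exp\{-16\delta\kappa N+o(N)\}.$$
The sum over all small $V$ is therefore exponentially small.

*Step 4. Large $V$.* Write $H=H_V$. We claim that
$$Q(\mathbb R^F)\le3\Gamma,\qquad\Gamma:=\exp\Big\{-\big((1-9\delta)N-s\big)H-\frac v2\log s\Big\}. \tag{10}$$
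By Lemma 1.3, $v\log s=v\log v+v\log(s/v)\le2sH+s$. Hence $\frac v2\log s\le(s+\delta N)H$, and
$$\Gamma\ge\exp\{-(1-8\delta)NH\}. \tag{11}$$

If $\frac v2\log s\le\delta NH$, then Lemma 1.6 with $d=s$, together with (7), gives
$$Q(\mathbb R^F)\le\exp\{-((1-3\delta)N-s)H\}\le\Gamma.$$
We may thus assume the opposite inequality, which implies $H<(\log N)/(2\delta)$. Put $D=\delta^{-2}$ and divide $\mathbb R^F$ into three parts.

(a) *Vectors with at most $\delta N$ nonzero entries.* They lie in at most $2^N$ coordinate subspaces of dimension at most $\delta N$. By Lemma 1.6, (7) and (11), their contribution is at most $2^Ne^{-(1-4\delta)NH}\le\Gamma$.

(b) *Vectors with $\rho(\theta)<N^{-D}$.* By Lemma 1.7 and (11), their contribution is at most $2^NN^{-D\delta N}\le2^Ne^{-2NH}\le\Gamma$.

(c) *The remaining vectors.* They exist only if $s>\delta N$, and they satisfy
$$s^{-2D}\le N^{-D}\le\rho(\theta)\le(\delta N)^{-1/2}.$$
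Let $\Theta_j$ consist of those with $e^{-j-1}<\rho(\theta)\le e^{-j}$. Only the integers $j$ with $\frac12\log(\delta N)-1\le j\le D\log N$ occur.

Apply Theorem 1.2 to $\theta\in\Theta_j$, with $n=s$ and exponent $2D$. The rank is at least 1, since $\theta$ has more than $\delta s$ nonzero entries. So the volume $\prod(2M_i+1)$ is at most $q_j=c_0e^{j+1}s^{-1/2}$, and $q_j\ge1$ if $\Theta_j$ is nonempty.

Specify the exceptional positions, the rank, the sides, and the integer coordinates $(k_1,\dots,k_r)$ of each nonexceptional entry. The number of choices is at most
$$2^s\,r_0q_j^{r_0}\,q_j^s\le\exp\Big\{sj-\frac s2\log s+c_1N\Big\}.$$
Each choice confines $\theta$ to a linear subspace, parametrized by the generators and the exceptional entries. Its dimension is at most $r_0+\delta s\le2\delta N$.

For the part of $\Theta_j$ in one such subspace, Lemma 1.6 bounds $Q$ by $e^{-(1-5\delta)NH}$, and Lemma 1.7 bounds it by $2^Ne^{-(1-3\delta)Nj}$. With $\bar H=\max(j,H)$, the smaller of the two is at most $2^Ne^{-(1-5\delta)N\bar H}$. Since $\bar H\ge\frac12\log(\delta N)-1$, we have $2^Ne^{c_1N}\le e^{\delta N\bar H}$ for large $N$. Consequently
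$$Q(\Theta_j)\le\exp\Big\{-\big((1-6\delta)N-s\big)\bar H-\frac s2\log s\Big\}\le\Gamma e^{-3\delta NH}.$$
The last step uses $(1-6\delta)N>s$, $\bar H\ge H$ and $s\ge v$. The sum over the $O(\log N)$ values of $j$ is at most $\Gamma$. This proves (10).

*Step 5. Summation.* The number of sets $F$ corresponding to $V$ is
$$\binom{t-s}v\le(et/v)^v\le(t/s)^ve^s.$$
By (6) and $I(V)\le H$, we have $(t/s)^v\Gamma\le e^{-11\delta NH}$. There are at most $e^{N(\log K+2)}$ partitions and at most $2^N$ sets $V$. So all large sets together contribute at most
$$3\exp\{N(\log K+4)-11\delta NH_0\}\le e^{-N}.$$
Part i is proved.

For part ii, note that Step 1 and the reduction to (9) use only $s\le N$. The hypothesis now gives $v\log(t/s)\le(1-20\delta)NI(V)$. For each $F$ the vector $\theta$ in (9) is a single fixed point, so Lemma 1.6 applies with $d=0$.

For small $V$ it gives $e^{-N(H_V-3\delta\kappa)}$, and we sum as in Step 3, with $t^v=(t/s)^ve^{o(N)}$. For large $V$ it gives $e^{-(1-3\delta)NH_V}$. The product of this with $(t/s)^v$ is at most $e^{-17\delta NH_V}$, and we sum as in Step 5. ∎

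## 3. LOWER BOUNDS

Until the end of the proof of Theorem 2 there is no noise. We use two priors on the coefficients. A Gaussian prior shows that a successful design must give $\mathbf X_A$ nearly full rank. The output then carries information about nearly all the coefficients, whether or not we want it. A prior on integer vectors measures how much of the output this information occupies.

**Lemma 3.1.** *Let $t>s$. If a static strategy has MEP at most $\gamma$ for every noiseless model with $\mathcal C=\log2$, then*
$$E\operatorname{rank}\mathbf X_A\ge(1-\gamma)s-2.$$

**Proof.** Take IID standard Gaussian coefficients. Almost surely their $2^s$ signed sums are distinct, so $\mathcal C=\log2$. Generate $A$ by choosing a uniform set $B$ of size $s+1$ and deleting a uniform element $j$.

Fix the design, the set $B$, and any randomization of the test. Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto the row space $R$ of $\mathbf X_B$. Let $w_j$ be the $j$-th column of $\Pi$, and put $\ell_j=|w_j|^2=\Pi_{jj}$. Then $0\le\ell_j\le1$ and $\sum_j\ell_j=\operatorname{rank}\mathbf X_B$.

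Extend the coefficient vector by $b_j=0$. The output is a function of $\Pi b$. Given $j$, this vector is centered Gaussian on $R$, with covariance $\mathrm{Id}-w_jw_j^{\mathsf T}$. If $\ell_j<1$, its density with respect to the standard Gaussian measure $\mu$ on $R$ is at most $(1-\ell_j)^{-1/2}$.

Let $D_j\subset R$ be the region where the test answers $B\setminus j$, and let $p_j$ be the probability of success given $j$. We obtain $(1-\ell_j)p_j\le\mu(D_j)$, which also holds if $\ell_j=1$. The regions are disjoint, so
$$\sum_{j\in B}p_j\le1+\sum_{j\in B}\ell_j=1+\operatorname{rank}\mathbf X_B.$$
Averaging gives $(1-\gamma)(s+1)\le2+E\operatorname{rank}\mathbf X_A$. ∎

**Lemma 3.2.** *Fix $0<\varepsilon<1$ and $0<\alpha\le1/10$. Let $C$ satisfy (5), and put*
$$g=(1+3\alpha)Cs,\qquad M=\lceil e^g/\sqrt s\,\rceil.$$
*If $s\ge s_0(\varepsilon,\alpha)$, then at least $M^se^{-2s}$ vectors $b\in[M]^s$ define noiseless models with $\mathcal C\ge C$.*

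**Proof.** By (5), both $Cs$ and $M$ tend to infinity with $s$, and
$$\log M\le g\le s,\qquad e^g\le M\sqrt s\le2e^g. \tag{12}$$
Put $n=s+\lceil\alpha s\rceil\le2s$, and draw $b_1,\dots,b_n$ independently and uniformly from $[M]$. We shall show that, with probability at least $\frac12$,
$$H(S_V)>Cv\quad\text{for every }V\subset[n]\text{ with }v>\alpha s. \tag{13}$$

This implies the lemma. Indeed, let $V^*$ minimize $H(S_V)-Cv$ over all subsets of $[n]$, including the empty one. The minimum is nonpositive, so (13) gives $|V^*|\le\alpha s$. For every $U$ disjoint from $V^*$,
$$H(S_U)\ge H(S_{U\cup V^*})-H(S_{V^*})\ge C|U|.$$
Thus some $s$ of the $n$ coefficients form a model with $\mathcal C\ge C$. By a union bound, the first $s$ do so with probability at least $2^{-n-1}\ge e^{-2s}$.

To prove (13), choose $0<\eta\le1/5$ so that
$$(1-3\eta/\alpha)\log\frac2{1+\eta}>(1-\varepsilon)\log2. \tag{14}$$
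Put $k=\lceil\eta s\rceil$, and choose a constant $R\ge1$ with $(\eta R)^\eta\ge256$.

For a sum $S$ with fixed coefficients let $\chi(S)=P(S=S')$, where $S'$ is an independent copy. Then $H(S)\ge-\log\chi(S)$. By Cauchy–Schwarz, $P(S-S'=d)\le\chi(S)$ for every $d$. For a new independent sign $X$,
$$\chi(S+bX)=\tfrac12\chi(S)+\tfrac12P(S-S'=2b), \tag{15}$$
and the average of $P(S-S'=2b)$ over $b\in[M]$ is at most $1/M$.

Fix $V$ with $v>\alpha s$. Set aside its first $k$ indices, and denote the sum over them by $S_2$. Scan the other indices in order, building a sum $S_1$ which starts at 0. Accept $\lambda$, adding $b_\lambda X(\lambda)$ to $S_1$, if this multiplies $\chi(S_1)$ by at most $(1+\eta)/2$. Otherwise reject it. Stop as soon as $\chi(S_1)\le R/M$.

Before stopping, (15) and Markov's inequality bound the conditional probability of each rejection by $1/(\eta R)$. So the probability of $k$ or more rejections is at most $2^n(\eta R)^{-k}\le8^{-n}$. Except with probability $4^{-n}$, every $V$ has fewer than $k$ rejections.

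The expected number of coefficients below $\eta M/16$ is at most $k/8$. Except with probability $\frac14$, there are at most $k/2$ of them. Assume that both good events occur. There are two cases.

If the scan of $V$ never stops, then it accepts at least $v-2k\ge(1-3\eta/\alpha)v$ indices. By (14) and (5),
$$H(S_V)\ge H(S_1)\ge(v-2k)\log\frac2{1+\eta}>Cv.$$

Suppose that it stops after $a$ acceptances. Just before the last one, $1/M<\chi(S_1)\le e^{-(a-1)/2}$. Hence $a\le1+2g$. Since $|S_1-S_1'|\le2aM$,
$$\chi(S_1+S_2)\le\chi(S_1)\,P(|S_2-S_2'|\le2aM).$$
At least $k/2$ coefficients of $S_2$ are at least $\eta M/16$. Condition on $S_2'$ and apply Theorem 1.1 to $O(a/\eta)$ intervals of length $\eta M/16$. This bounds the last probability by $c_2g/\sqrt s$, with $c_2$ depending only on $\eta$. By (12), for large $s$,
$$H(S_V)\ge H(S_1+S_2)\ge g-\log(Rc_2g)>(1+2\alpha)Cs\ge Cv.$$
This proves (13). ∎

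**Proof of Theorem 2**

Take $\alpha=\gamma=\varepsilon/10$. Lemma 3.1 applies, and gives $N\ge(1-\gamma)s-2$. This settles the case $t\le s^{3/2}$, so let $t>s^{3/2}$.

Among the vectors of Lemma 3.2, keep those whose sum of coordinates has the most frequent value $\sigma$. They form a permutation invariant set $\mathcal G$. By (12),
$$|\mathcal G|\ge\frac{M^se^{-2s}}{sM}\ge M^se^{-4s}.$$
Draw $b$ uniformly from $\mathcal G$, and place its entries at uniformly chosen distinct positions $\lambda_1,\dots,\lambda_s$. The error probability under this prior is at most $\gamma$.

Fix the design. Given $b$, the output $z_i=\sum_jb_jx_i(\lambda_j)$ has mean $\sigma t^{-1}\sum_\lambda x_i(\lambda)$, which does not depend on $b$. Its variance is at most $sM^2$, because the $b_j$ are positive and sampling without replacement gives nonpositive covariances. Since $z_i$ is an integer,
$$H(z_i)\le\tfrac12\log\big(2\pi e(sM^2+\tfrac1{12})\big)\le g+3.$$

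Given $A$, the coefficient vector is uniform on $\mathcal G$. If $\mathbf X_A$ has rank $r$, then at most $M^{s-r}$ vectors of $[M]^s$ produce any one output. So the conditional entropy of $z$ is at least $r\log M-4s$.

Average over $A$ and the design. Fano's inequality and Lemma 3.1 give
$$(1-\gamma)\log\binom ts-\log2\le I(A\wedge z\mid\mathbf X)\le N(g+3)-\big((1-\gamma)s-2\big)\log M+4s.$$
Use $\binom ts\ge(t/s)^s$ and $Cs-\frac12\log s\le\log M\le s$. We obtain
$$N(g+3)\ge(1-\gamma)s\big(\log(t/s^{3/2})+Cs\big)-7s\ge\big((1-\gamma)Cs-7\big)N^*(s,t,C).$$
Therefore
$$\frac N{N^*(s,t,C)}\ge\frac{(1-\gamma)Cs-7}{(1+3\alpha)Cs+3}.$$
Since $Cs\ge\frac12\log s$, the right side exceeds $1-\varepsilon$ for large $s$. ∎

**Proof of the Corollary**

By Lemma 1.3, $I(V)/v\ge\kappa/\sqrt s$ for $v\le\sqrt s$. For larger $v$ the same lemma gives
$$\frac{I(V)}v\ge\frac{\frac12\log v-\log K}v\ge(1-o(1))\frac{\log s}{2s}.$$
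So $\mathcal C\ge(1-o(1))\frac{\log s}{2s}$, uniformly over the models. Also
$$N^*\Big(s,t,\frac{\log s}{2s}\Big)=\max\Big\{s,\ \frac{2s\log(t/s)}{\log s}\Big\}.$$
Sufficiency follows from Theorem 1, and necessity from Theorem 2 with $C=\frac{\log s}{2s}$. ∎

Lemma 1.3 also gives $\mathcal C\ge\kappa/s$ for every $s$. This yields the bound $N^*=O(s\log t)$ quoted in the introduction.

**Proof of Theorem 3**

i. The ESI of any set of columns with the output is at most $\hat H(z)$. A set $F$ attains this value if the $N$ rows of $\mathbf X_F$ are distinct. For $N\le2^{s-1}$ this has probability
$$\prod_{i<N}(1-i2^{-s})\ge\exp\{-N^22^{-s}\}\ge k^{-1/2}.$$
Take $k$ disjoint sets of size $s$ outside $A$. Their submatrices are independent, so at least one has distinct rows with probability at least $1-e^{-\sqrt k}$. In that event $A$ is not the unique maximizer.

ii. Except with probability $N^22^{-s-1}$, the rows of $\mathbf X_A$ are distinct, and then so are the outputs. The ESI of each column then equals its own empirical entropy. On this event $T_1$ coincides with a rule depending only on the design. Such a rule finds a uniformly placed set $A$ with probability at most $\binom ts^{-1}$. ∎

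## REFERENCES

1. Aksoylar, C., Atia, G. and Saligrama, V. (2017). Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inform. Theory*, **63**.
2. Boucheron, S., Lugosi, G. and Massart, P. (2013). **Concentration Inequalities**. Oxford University Press.
3. Bshouty, N. H. and Mazzawi, H. (2011). On parity check (0,1)-matrix over $\mathbb Z_p$. *Proc. 22nd ACM–SIAM Symposium on Discrete Algorithms*.
4. Csiszár, I. and Körner, J. (1981). **Information Theory: Coding Theorems for Discrete Memoryless Systems**. Academic Press.
5. Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, **51**, 898–902.
6. Feige, U. and Lellouche, A. (2020). Quantitative group testing and the rank of random matrices. arXiv:2006.09074.
7. Ferber, A., Sah, A., Sawhney, M. and Zhu, Y. (2023). Sparse recovery properties of discrete random matrices. *Combin. Probab. Comput.*, **32**; arXiv:2203.06115.
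8. Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory*, **57**.
9. Komlós, J. (1967). On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.*, **2**, 7–21.
10. Malyutov, M. B. and Mateev, P. S. (1980). Planning of screening experiments for a nonsymmetric response function. *Mat. Zametki*, **27**, No 1.
11. Malyutov, M. and Sadaka, H. (1998). Maximization of empirical Shannon information in testing significant variables of linear model. SFB 373, Humboldt University, Berlin.
12. Meshalkin, L. D. (1970). To the justification of random balance method. *Industrial Laboratory*, **36**, No 3.
13. Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, **226**; arXiv:1004.3967.
14. Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, **47**, 124–133.
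15. Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, **63**.
16. Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, **169**, 595–632.
17. Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing*, **85**.
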